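# The optimal rate for approximating fixed points of non-self mappings on an arbitrary bounded convex domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be a nonexpansive or strictly pseudocontractive mapping with a fixed point. We ask how many evaluations of $A$ a deterministic method needs in order to find $x\in C$ with $\|x-Ax\|\le\varepsilon$. All other computation is free. We introduce a geometric quantity $D_C(\varepsilon)$, the height of the tallest suitably separated tree in a slice of $C$. For every such $C$ and every $q>0$, we prove that $\varepsilon^{-q}$ evaluations suffice, up to logarithmic factors, if and only if $D_C(\varepsilon)$ obeys a bound of the same form. We deduce analogous characterizations for finite families of mappings, a split inclusion problem and Lipschitz convex minimization. Examples show that every exponent in $(0,2]$ occurs.

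*2020 Mathematics Subject Classification.* 47H09; 47J25; 52A23; 90C60.

*Keywords.* Non-self mapping, strictly pseudocontractive mapping, Krasnoselski–Mann method, oracle complexity, separated tree.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $C\subset H$ be bounded, closed and convex, with more than one point. Given $l\in[0,1)$, a mapping $A:C\to H$ is $l$-strictly pseudocontractive if
$$\|Ax-Ay\|^2\le\|x-y\|^2+l\|(I-A)x-(I-A)y\|^2,\qquad x,y\in C. \tag{1.1}$$
For $l=0$ it is nonexpansive. Assuming that the fixed point set $F(A)$ is nonempty, we consider the following problem: find $x\in C$ such that
$$\|x-Ax\|\le\varepsilon. \tag{1.2}$$

For nonexpansive $A$, the projected Krasnoselski–Mann (KM) method
$$x_{m+1}=P_C\big(\tfrac12x_m+\tfrac12Ax_m\big) \tag{1.3}$$
lowers the squared distance to a fixed point by at least $\frac14\|x_m-Ax_m\|^2$. It therefore solves (1.2) in $O(\varepsilon^{-2})$ steps.

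Moudafi [14] adapted the KM method to hierarchical fixed point problems. Khairoowala, Husain and Furkan [7] treated such a problem for finitely many strictly pseudocontractive non-self mappings, together with a split monotone variational inclusion. Because KM methods are slow, they added the inertial step
$$w_m=x_m+\vartheta_m(x_m-x_{m-1}),$$
and supported it with a numerical example. Their work raises a question that is already unsettled for one mapping: how far can any method improve on (1.3) when $A$ does not map $C$ into itself?

For self-mappings, Halpern's method needs $O(\varepsilon^{-1})$ evaluations (Sabach and Shtern [20], Lieder [8]). So does the momentum method of Boţ and Nguyen [2]. Park and Ryu [17] proved the exact matching lower bound in high dimension. Applied to $P_CA$, these rates concern $\|x-P_CAx\|$, which can be much smaller than $\|x-Ax\|$.

The influence of the domain has been studied further in convex minimization. Srebro and Sridharan [21] obtained lower bounds from the fat-shattering dimension. Bullins, Guzmán, Martínez-Rubio and Molina [3] bounded an online game by the sequential version of this dimension, and obtained nearly optimal rates on $\ell_p$ balls. Loginov et al. [10] gave upper bounds in terms of width, and noted that these do not identify the right parameter for every set.

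Motivated by [7] and [3], we determine the optimal exponent in (1.2) for deterministic methods on every domain $C$. No symmetry, curvature, compactness or interior point is assumed. The proof has three new ingredients.

1. Any separated tree in a slice of $C$ yields a hard nonexpansive mapping, whatever its separating directions are.
2. A perturbation by the distance to the boundary reduces (1.2) to a search in thinner and thinner slices. For this search we use a variant of the upper bound in [3].
3. A volume argument handles the exponents $q<1$, which that upper bound cannot reach.

The results count evaluations only. They concern fixed points, and not the hierarchical selection of one fixed point among many.

## 2. Preliminaries

The letter $c$ denotes positive absolute constants, and $B$ is the closed unit ball. We write $g(\varepsilon)=\tilde O(\varepsilon^{-q})$ if $g(\varepsilon)\le a\varepsilon^{-q}\log^b(2/\varepsilon)$ on $(0,1]$, where $a,b$ may depend on $C$ and the other fixed parameters.

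**Definition 2.1.** A *method with $n$ evaluations* is a deterministic rule that chooses $x_1,\dots,x_{n+1}\in C$, where $x_k$ depends only on $Ax_1,\dots,Ax_{k-1}$. The rule may depend on $C$ and $\varepsilon$. We let $N_C(\varepsilon)$ be the least $n$ for which some method ensures $\|x_{n+1}-Ax_{n+1}\|\le\varepsilon$ for every nonexpansive $A:C\to H$ with $F(A)\ne\emptyset$.

**Definition 2.2.** Two sets $Q',Q''$ are *$\alpha$-separated* if some unit vector $w$ satisfies $\langle w,x'-x''\rangle\ge\alpha$ for all $x'\in Q'$ and $x''\in Q''$. An *$\alpha$-tree* of height $0$ is a singleton. An $\alpha$-tree of height $n+1$ is the union of two $\alpha$-separated $\alpha$-trees of height $n$, called its halves. We let $h(K,\alpha)$ be the largest height of an $\alpha$-tree in $K$, with $h(\emptyset,\alpha)=-1$.

This is the sequential fat-shattering dimension [19] of $K$, viewed as a class of functions on the unit sphere.

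**Definition 2.3.** For a unit vector $u$, define the depth and the slices
$$\rho_u(x)=\sup_{y\in C}\langle u,y-x\rangle,\qquad S(u,t)=\{x\in C:\rho_u(x)\le t\}.$$
Put
$$D_C(\varepsilon)=\max\big\{h\big(S(u,t),\sqrt{\varepsilon t}\,\big):\ \|u\|=1,\ t\ge\varepsilon\big\}.$$

Both $N_C$ and $D_C$ are unchanged by translating $C$, or by multiplying $C$ and $\varepsilon$ by the same factor. Until Section 5 we therefore assume that
$$0\in C,\qquad \operatorname{diam}C=1.$$

By induction, the uniform distribution on an $\alpha$-tree of height $n$ has variance at least $n\alpha^2/4$. Hence
$$D_C(\alpha)\le h(C,\alpha)\le4/\alpha^2. \tag{2.1}$$
Also $D_C(s)\ge1$ for $s<1$, and $D_C(s)=0$ for $s>1$. Considering the cases $\alpha\le t$ and $\alpha>t$ gives
$$h(S(u,t),\alpha)\le D_C\big(\min\{\alpha^2/t,\alpha\}\big). \tag{2.2}$$
If $A$ is nonexpansive, then $G=I-A$ satisfies
$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\|Gx-Gy\|^2. \tag{2.3}$$

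**Lemma 2.4** (see [5]).

(a) (Kirszbraun–Valentine.) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

(b) (Browder.) A nonexpansive self-mapping of $C$ has a fixed point.

For a bounded convex set $Q$, let
$$\omega_k(Q)=\sup_{\dim E=k}\operatorname{vol}_k(P_EQ)^{1/k}.$$
For $Q\subset\mathbb R^d$, let $\Gamma(Q)=\mathbb E\sup_{x\in Q}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. For $\sigma>0$, put
$$W_\sigma(Q)=(2\pi\sigma^2)^{-d/2}\int_{\mathbb R^d} e^{-\operatorname{dist}(y,Q)^2/(2\sigma^2)}\,dy.$$
This functional is monotone, translation invariant, subadditive under unions, and at least $1$ on nonempty sets.

**Lemma 2.5.** Let $Q\subset\mathbb R^d$ be nonempty, compact and convex.

(a) (Grünbaum; see [11].) A closed half-space containing the barycentre of a log-concave probability density has mass at least $1/e$.

(b) (Sudakov; see [18].) $Q$ can be covered by at most $\exp(c\,\Gamma(Q)^2/s^2)$ balls of radius $s$.

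(c) (Hadwiger [6], McMullen [12].) $W_\sigma(Q)\le\exp(\Gamma(Q)/\sigma)$.

(d) (Milman–Pisier [13]; see [18, Chapter 9].) If $Q=-Q$, then $\Gamma(Q)\le c\log(2d)\sum_{k=1}^d\omega_k(Q)$.

A *test* is a function $\ell(z)=\langle w,z\rangle-b$ with $\|w\|=1$. A *labelling rule* reads a sequence of tests and marks each one low or high before seeing the next. It is *$\alpha$-correct for $z$* on that sequence if it marks low every test with $\ell(z)\le0$ and high every test with $\ell(z)\ge\alpha$. The next lemma is the standard expert construction of [9, 1, 19].

**Lemma 2.6.** Let $K\subset C$ be nonempty and let $n\ge1$. There is a family of at most $(n+1)^{h(K,\alpha)}$ labelling rules such that, for each sequence of $n$ tests and each $z\in K$, some rule in the family is $\alpha$-correct for $z$.

*Proof.* A rule maintains a set $Y$, initially $K$. Given $\ell$, the low side $Y\cap\{\ell\le0\}$ and the high side $Y\cap\{\ell\ge\alpha\}$ are $\alpha$-separated. If $Y\ne\emptyset$, at least one has smaller $h(\cdot,\alpha)$ than $Y$. Call the first such side small.

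The rules are indexed by sets $J\subset\{1,\dots,n\}$ with $|J|\le h(K,\alpha)$. At a position in $J$, the rule gives the label of the small side and replaces $Y$ by that side. At other positions it gives the opposite label and keeps $Y$. Once $Y$ is empty, it always answers low.

Given $z$, let $J$ consist, recursively, of the positions at which $z$ lies in the small side. The resulting labels are correct. Since $z$ never leaves $Y$, there are at most $h(K,\alpha)$ such positions. ∎

## 3. Main result

**Theorem 3.1.** *Let $C$ be a closed convex subset of diameter $1$ of a real Hilbert space.*

(i) *For $0<\varepsilon\le1/2$,*
$$\frac{D_C(100\varepsilon)}{40\log_2(1/\varepsilon)}-1\ \le\ N_C(\varepsilon)\ \le\ \frac{c\log^2(1/\varepsilon)}{\varepsilon}\sup_{s\ge\varepsilon/512}sD_C(s).$$

(ii) *For every $q>0$,*
$$N_C(\varepsilon)=\tilde O(\varepsilon^{-q})\quad\Longleftrightarrow\quad D_C(\varepsilon)=\tilde O(\varepsilon^{-q}).$$

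We first prove three lemmas. The first extracts from an arbitrary tree the orthogonal vectors needed by a resisting oracle [16]. The mapping $T$ in it is a modification of the shift used in [17].

**Lemma 3.2.** Let $\mathcal T\subset C$ be an $\alpha$-tree of height $\nu\ge1$, and let $f$ be a unit vector. Let $m\ge1$ be an integer with $40m\log_2(2/\alpha)\le\nu$, and put $\eta=\alpha^3/1000$. There are a number $b$ and a rule that receives $x_1,\dots,x_m\in H$ in turn and answers $x_k$ with a vector $v_k$, so that the following hold.

(a) $\|v_k\|\le1$, and $v_k$ is orthogonal to $f,x_1,\dots,x_k,v_1,\dots,v_{k-1}$.

(b) Some $p\in\mathcal T$ satisfies $b\le\langle f,p\rangle\le b+\eta$ and $\alpha/4\le\langle v_k,p\rangle\le\alpha/4+\eta$ for all $k$.

(c) With $\xi_0=\alpha/4$ and $\xi_k(x)=\langle v_k,x\rangle$, the mapping
$$Tx=x+\sum_{k=1}^m\big(\xi_{k-1}(x)-\xi_k(x)\big)v_k$$
is nonexpansive. If $x\perp v_m$ and $\|x-p\|\le1$, then $Tx\ne x$ and
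$$\|Tx-p\|^2\le\|x-p\|^2-\alpha^2/20. \tag{3.1}$$

*Proof.* Note that $\alpha\le1$ and $m\le\nu\le4/\alpha^2$. We maintain a set $Q\subset\mathcal T$, initially $\mathcal T$, using two operations.

To *pin* a unit vector $e$, we pass to a largest subset of $Q$ on which $\langle e,\cdot\rangle$ varies by at most $\eta$. This retains a fraction at least $\eta/3$.

To *split* $Q$, when $|Q|\ge2$, we descend the tree, always entering a half that contains at least as many points of $Q$ as the other. The $\nu$ discarded halves contain at least $|Q|-1\ge|Q|/2$ points of $Q$. So one of them contains at least $|Q|/(2\nu)$, and so does its sibling. This gives $\alpha$-separated subsets $Q',Q''\subset Q$ of at least that size.

First pin $f$, which determines $b$. In round $k$, put
$$V=\operatorname{span}\{f,x_1,\dots,x_k,v_1,\dots,v_{k-1}\}.$$
After pinning at most one more vector, $V$ has an orthonormal basis of pinned vectors. Thus
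$$\|P_V(p'-p'')\|\le\eta\sqrt{2m}\le\alpha/2,\qquad p',p''\in Q.$$
Split $Q$, and let $w$ be the separating vector. Then $\langle w-P_Vw,p'-p''\rangle\ge\alpha/2$ on $Q'\times Q''$. The same inequality holds for the unit vector $e$ in the direction of $w-P_Vw$.

Consequently $\langle e,\cdot\rangle\ge\alpha/4$ on all of $Q'$, or $\langle-e,\cdot\rangle\ge\alpha/4$ on all of $Q''$. Keep that subset, change the sign of $e$ if necessary, and pin $e$. Put $v_k=\alpha e/(4a_k)$, where $a_k=\min_Q\langle e,\cdot\rangle\ge\alpha/4$.

Altogether $|Q|$ is divided by at most
$$(3/\eta)^{2m+1}(2\nu)^m\le(2/\alpha)^{39m}\le2^{\nu-1}.$$
So every split is possible, and (a) and (b) hold for any surviving point $p$.

For (c), let $\zeta_k=\xi_k(x)-\xi_k(y)$, so that $\zeta_0=0$. By (a),
$$\|Tx-Ty\|^2\le\|x-y\|^2+\sum_{k=1}^m\big[2(\zeta_{k-1}-\zeta_k)\zeta_k+(\zeta_{k-1}-\zeta_k)^2\big]=\|x-y\|^2-\zeta_m^2.$$
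By (b), $\|Tp-p\|\le\eta\sqrt m\le\alpha^2/500$. For $x$ as in (c), taking $y=p$ gives
$$\|Tx-p\|^2\le\|x-p\|^2-\alpha^2/16+3\alpha^2/500,$$
which implies (3.1). Finally, $Tx\ne x$ because $\xi_0\ne\xi_m(x)$ and the $v_k$ are nonzero and orthogonal. ∎

Call $K\subset C$ *$(n,\gamma)$-locatable* if there is a rule choosing $x_k\in C$ from unit vectors $w_1,\dots,w_{k-1}$ such that, for all unit vectors $w_1,\dots,w_n$, no $z\in K$ satisfies
$$\langle w_k,x_k-z\rangle\ge\gamma\qquad\text{for all }k\le n.$$
For $n=0$ this means that $K$ is empty.

The next lemma is the variant of the bound in [3] mentioned in the introduction. We need it for unions, and prove it by the classical double-sample argument in its sequential form [19].

**Lemma 3.3.** Let $K=K_1\cup\dots\cup K_M\subset C$ and $0<\gamma\le1$. Let $g\ge0$ be nonincreasing, with $h(K_i,\alpha)\le g(\alpha)$ for all $i$ and all $\alpha\in[\gamma/4,2]$. Then $K$ is $(n,\gamma)$-locatable whenever
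$$\frac{n\gamma}4>\log_2(2n+1)\int_{\gamma/4}^2g(\alpha)\,d\alpha+2\log_2(4M). \tag{3.2}$$

*Proof.* Suppose that $Y\subset C$ is not $(r+1,\gamma)$-locatable. For each $x\in C$ there is then a test $\ell(z)=\langle w,z-x\rangle+\gamma$ such that $Y\cap\{\ell\le0\}$ is not $(r,\gamma)$-locatable. These tests are at most $2$ on $C$.

The weakly open sets $\{\ell>\gamma/2\}$ cover $C$, so finitely many of them do. By finite-dimensional separation, there is a probability distribution $\pi_{Y,r}$ on the corresponding tests with
$$\mathbb E\,\ell(z)\ge\gamma/2\qquad\text{for all }z\in C.$$

Now suppose that $K$ is not $(n,\gamma)$-locatable, and start with $Y=K$. At step $k$, draw $\ell_k^0,\ell_k^1$ independently from $\pi_{Y,n-k}$. A fair coin then selects one of them as $\ell_k$, and the other is called $\ell_k'$. Replace $Y$ by $Y\cap\{\ell_k\le0\}$.

After $n$ steps, $Y$ is nonempty. Choose $z\in Y$ as a function of $\ell_1,\dots,\ell_n$. Given these tests, $\ell_k'$ still has the distribution used at step $k$. Hence $\mathbb E\,\ell_k'(z)\ge\gamma/2$. Writing $Z_\alpha=\#\{k:\ell_k'(z)\ge\alpha\}$, we get
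$$\frac{n\gamma}2\le\int_0^2\mathbb EZ_\alpha\,d\alpha\le\frac{n\gamma}4+\int_{\gamma/4}^2\mathbb EZ_\alpha\,d\alpha. \tag{3.3}$$

Fix $\alpha\in[\gamma/4,2]$. Apply Lemma 2.6 to each nonempty $K_i$ and to the sequence $\ell_1^0,\ell_1^1,\dots,\ell_n^0,\ell_n^1$. This gives at most $R=M(2n+1)^{g(\alpha)}$ rules. If $Z_\alpha\ge j$, one of them marks every selected test low and uses a high label in at least $j$ steps.

For a fixed rule this event has probability at most $2^{-j}$, since both labels at each step are determined before the coin is tossed. Thus
$$\mathbb EZ_\alpha\le\sum_{j\ge1}\min\{1,R2^{-j}\}\le\log_2R+2.$$
Substitution in (3.3) contradicts (3.2). ∎

**Lemma 3.4.** Let $q>0$ and $h(C,\alpha)=\tilde O(\alpha^{-q})$. Then:

(a) there are $a,b$ such that $\omega_k(C-C)\le ak^{-1/q}\log^b(2k)$ for all $k\le\dim H$;

(b) $C$ is $(n,\gamma)$-locatable with $n=\tilde O(\gamma^{-q})$.

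*Proof.* (a) Let $e_1,\dots,e_k$ be an orthonormal basis of a subspace $E$, and let $\alpha\le1$. Apply Lemma 2.6 to a fixed list of the tests $\langle e_i,z\rangle-j\alpha$, where $j\in\mathbb Z$ and $|j|\le1/\alpha$. There are at most $3k/\alpha$ of them.

If one rule is correct for two points, then these points differ by less than $2\alpha$ in each coordinate. Hence $P_EC$ is covered by $(4k/\alpha)^{h(C,\alpha)}$ cubes of side $2\alpha$. It follows that
$$\omega_k(C-C)\le4\alpha\,(4k/\alpha)^{2h(C,\alpha)/k}.$$
Take $\alpha=k^{-1/q}\log^bk$ with $b$ sufficiently large. For large $k$ we have $h(C,\alpha)\log(4k/\alpha)\le k$, which proves (a).

(b) For $q\ge1$, apply Lemma 3.3 with $M=1$ and $g=h(C,\cdot)$. Assume now that $q<1$ and $\gamma\le1/2$.

*Reduction to finite dimension.* Choose points of $C$ successively, each at distance more than $\gamma/8$ from the span of its predecessors. Together with $0$, any $k$ such points form a simplex of volume at least $(\gamma/8)^k/k!$. Therefore $\gamma/8\le k\,\omega_k(C-C)$.

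By (a) and $q<1$, the process stops. It leaves $C$ within distance $\gamma/8$ of a subspace $V$ of dimension $d$, where $\log(2d)=O(\log(1/\gamma))$. Put $K=P_VC$ and $\sigma=\gamma/4$.

If $x,z\in C$ and $\langle w,x-z\rangle\ge\gamma$, then $P_Vw\ne0$ and
$$\big\langle P_Vw/\|P_Vw\|,\ P_Vx-P_Vz\big\rangle\ge2\sigma.$$
It therefore suffices to locate $K$ in $V$ with margin $2\sigma$, using points of $K$, and to lift those points to $C$.

*The rule.* Let $Q\subset K$ be the set of points satisfying all previous inequalities, and suppose it is nonempty. Choose the barycentre $x$ of the log-concave density proportional to $e^{-\operatorname{dist}(y,Q)^2/(2\sigma^2)}$. The gradient of this density has integral zero, so $y-P_Qy$ has mean zero. Thus $x$ is the mean of $P_Qy$ and belongs to $Q$.

Given $w$, let $Q'=\{z\in Q:\langle w,x-z\rangle\ge2\sigma\}$, and suppose that $Q'\neq\emptyset$. On the half-space $\langle w,y-x\rangle\ge0$ we have
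$$\operatorname{dist}(y,Q')^2\ge\operatorname{dist}(y-2\sigma w,Q')^2+4\sigma^2.$$
Using Lemma 2.5(a) for the complementary half-space, we obtain
$$W_\sigma(Q')\le e^{-2}W_\sigma(Q')+(1-e^{-1})W_\sigma(Q).$$
Hence $W_\sigma(Q')\le\frac34W_\sigma(Q)$. After at most $1+4\log W_\sigma(K)$ steps, no point remains.

*Estimate of $W_\sigma(K)$.* As in Mourtada [15], we combine a covering with a local width bound. Put
$$m=\lceil\gamma^{-q}\rceil,\qquad r=\gamma\sqrt m,\qquad K_s=(K-K)\cap sB.$$
Use $\omega_k(K_r)\le cr/\sqrt k$ for $k\le m$, and part (a) for $m<k\le d$. Since $q<1$, Lemma 2.5(d) gives
$$\Gamma(K_r)=\tilde O\big(r\sqrt m+m^{1-1/q}\big)=\tilde O(\gamma m).$$

A subset of $K$ of diameter at most $s$ lies in a translate of $K_s$. For $s\ge r$ we have $K_s\subset(s/r)K_r$. By Lemma 2.5(b), such a subset can be divided into
$$\exp\big(c\,\Gamma(K_r)^2/r^2\big)=\exp\tilde O(m)$$
parts of diameter at most $s/2$. After $O(\log(1/\gamma))$ divisions, $K$ is covered by $\exp\tilde O(m)$ translates of $K_r$. Lemma 2.5(c) now yields
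$$\log W_\sigma(K)\le\tilde O(m)+\Gamma(K_r)/\sigma=\tilde O(\gamma^{-q}).\qquad∎$$

**Proof of Theorem 3.1.**

*Step 1. The lower bound in (i).* Let $\nu=D_C(100\varepsilon)$. Consider a method with $m-1$ evaluations, where $40m\log_2(1/\varepsilon)\le\nu$. We show that it fails.

There are $t\ge100\varepsilon$ and an $\alpha$-tree of height $\nu$ in a slice $S(f,t)$, where $\alpha=10\sqrt{\varepsilon t}\ge100\varepsilon$. Apply Lemma 3.2 to the points chosen by the method, including its output $x_m$, and answer
$$Ax_k=Tx_k+\varepsilon f.$$
This answer is available in round $k$: since $x_k\perp v_j$ for $j\ge k$, it involves only $v_1,\dots,v_k$.

Define $Ap=p$. We have $\langle Tx_k-p,f\rangle=\langle x_k-p,f\rangle\le t$. By (3.1),
$$\|Ax_k-p\|^2\le\|x_k-p\|^2-\frac{\alpha^2}{20}+2\varepsilon t+\varepsilon^2\le\|x_k-p\|^2.$$
Thus $A$ is nonexpansive on $\{x_1,\dots,x_m,p\}$, and Lemma 2.4(a) extends it to $C$. The vector $Tx_m-x_m$ is nonzero and orthogonal to $f$. Hence $\|Ax_m-x_m\|>\varepsilon$.

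*Step 2. A perturbed solution.* Let $A$ be nonexpansive and let $p\in F(A)$. Put
$$G=I-A,\qquad\mu=\varepsilon/8,\qquad\rho(x)=\inf_{\|u\|=1}\rho_u(x).$$
On $C$, the function $\rho$ is nonnegative, concave and $1$-Lipschitz, and $x+\rho(x)B\subset C$.

Let $J$ be the proximal mapping of the function equal to $-\mu\rho$ on $C$ and to $+\infty$ elsewhere. By Lemma 2.4(b), $JA$ has a fixed point $z\in C$. Equivalently,
$$\langle Gz,x-z\rangle\ge\mu\big(\rho(x)-\rho(z)\big),\qquad x\in C. \tag{3.4}$$

We claim that $\|Gz\|\le\mu$. If $\rho(z)>0$, take $x=z-sGz$ in (3.4) with small $s>0$. If $\rho(z)=0$, take $x=p$ and use (2.3), which gives $Gz=0$.

The method does not know $z$. For its analysis, put
$$\Delta(u)=\rho_u(z)-\rho(z)+\mu\in[\mu,2].$$

Suppose that an evaluation at $x$ gives $\|Gx\|>\varepsilon$. The method chooses a unit vector $u$ with $\rho_u(x)\le\rho(x)+\mu$, and forms
$$y=Gx+\mu u,\qquad w=y/\|y\|.$$
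Then $\|y\|\ge7\mu$ and $\|Gx-Gz\|\ge\|y\|-2\mu\ge\frac57\|y\|$. By (2.3) and (3.4),
$$\begin{aligned}\langle y,x-z\rangle&\ge\tfrac14\|y\|^2+\mu\big(\rho(x)-\rho(z)\big)+\mu\big(\rho_u(z)-\rho_u(x)\big)\\&\ge\tfrac14\|y\|^2+\mu\Delta(u)-2\mu^2\\&\ge\tfrac15\|y\|^2+\mu\Delta(u).\end{aligned}$$
Dividing by $\|y\|$ and using the arithmetic–geometric mean inequality, we get
$$\langle w,x-z\rangle\ge\sqrt{\mu\Delta(u)/2}. \tag{3.5}$$

*Step 3. The upper bound in (i).* The method stops at the first point with $\|Gx\|\le\varepsilon$. It proceeds in stages indexed by $t=2,1,\frac12,\dots$, as long as $t\ge\mu$. At the start of stage $t$ it holds a finite set $U$ of unit vectors with
$$\min_{u\in U}\Delta(u)\le t. \tag{3.6}$$
Initially any singleton will do.

If $\Delta(u)\le t$ and $r=\mu\lfloor\rho(z)/\mu\rfloor$, then $z+ru\in C$ and $\rho_u(z+ru)\le t$. Therefore $z$ belongs to the known set
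$$K=\bigcup_{u\in U}\ \bigcup_{r\in\mu\mathbb Z\cap[0,1]}C\cap\big(S(u,t)-ru\big),$$
a union of $M\le2|U|/\mu$ sets.

Put $\gamma=\sqrt{\mu t}/2$, and suppose that $K$ is $(n_t,\gamma)$-locatable. Follow the corresponding rule for $n_t$ evaluations, giving it the vectors $w_k$ from Step 2. If the method does not stop, then $\langle w_k,x_k-z\rangle<\gamma$ for some $k$. By (3.5), $\Delta(u_k)<t/2$.

So $U=\{u_1,\dots,u_{n_t}\}$ satisfies (3.6) for the next stage. In the last stage, $\Delta(u_k)<t/2<\mu$ is impossible. The method therefore stops.

It remains to choose $n_t$. Let
$$L=\log(1/\varepsilon),\qquad\Lambda=\sup_{s\ge\varepsilon/512}sD_C(s),$$
so that $1\le\Lambda\le2048/\varepsilon$. For $\alpha\ge\gamma/4$ we have $\min\{\alpha^2/t,\alpha\}\ge\varepsilon/512$. By (2.2), Lemma 3.3 applies with $g(\alpha)=\Lambda(t/\alpha^2+1/\alpha)$. Condition (3.2) holds if
$$n_t>\Lambda\log_2(2n_t+1)\Big(\frac{64}{\mu}+\frac4\gamma\log\frac8\gamma\Big)+\frac8\gamma\log_2(4M). \tag{3.7}$$

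For a constant $c_1\ge2$, take
$$n_t=\Big\lceil c_1\Lambda L\Big(\frac1\varepsilon+\frac L{\sqrt{\varepsilon t}}\Big)\Big\rceil.$$
Every $n_t$ and every $M$ is at most $c_1\varepsilon^{-c}$. Hence the right side of (3.7) is at most $c\,n_t(\log c_1)/c_1$, and (3.7) holds for a sufficiently large absolute $c_1$.

There are $O(L)$ stages, and $\sum_tt^{-1/2}=O(\varepsilon^{-1/2})$. Thus $\sum_tn_t\le c\Lambda L^2/\varepsilon$. This proves (i).

*Step 4. Proof of (ii).* The forward implication follows from the lower bound in (i). For $q\ge1$, the converse follows from the upper bound.

Let $q<1$ and $D_C(\varepsilon)=\tilde O(\varepsilon^{-q})$. We claim that
$$h(C,\alpha)=\tilde O(\alpha^{-q}). \tag{3.8}$$
If $H$ is finite-dimensional, then $h(C,\alpha)=O(\log(2/\alpha))$, because the points of an $\alpha$-tree are at mutual distance at least $\alpha$.

Suppose that $H$ is infinite-dimensional. Since $S(u,1)=C$, (2.2) gives $h(C,\alpha)\le D_C(\alpha^2)=\tilde O(\alpha^{-2q})$. By Lemma 3.4(a), $\omega_k(C-C)=o(k^{-1/2})$. Hence the closed convex set $C-C$ contains no ball about $0$. By separation, for each $\alpha>0$ there is a unit vector $u$ with $S(u,\alpha)=C$. Thus $h(C,\alpha)\le D_C(\alpha)$, which proves (3.8).

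Now follow the rule of Lemma 3.4(b) with $\gamma=\varepsilon/2$ and $w_k=Gx_k/\|Gx_k\|$. Whenever $\|Gx_k\|>\varepsilon$, (2.3) gives $\langle w_k,x_k-p\rangle\ge\varepsilon/2$. A residual at most $\varepsilon$ must therefore occur within $\tilde O(\varepsilon^{-q})$ evaluations. ∎

## 4. Consequences

We first transfer Theorem 3.1 to the mappings considered in [7]. We also treat the split inclusion problem of Byrne, Censor, Gibali and Reich [4] in the case where its first operator is the normal cone of $C$.

**Corollary 4.1.**

(a) For $l$-strictly pseudocontractive mappings $A:C\to H$ with $F(A)\neq\emptyset$, the optimal number of evaluations in (1.2) is $N_C((1-l)\varepsilon)$.

(b) Let $\mathcal B:H\to H_2$ be a known bounded linear operator between Hilbert spaces. Let $J$ be the resolvent of an unknown maximal monotone operator on $H_2$ that has a zero in $\mathcal B(C)$. If $J$ is evaluated at points of $\mathcal B(C)$, the optimal number of evaluations for finding $x\in C$ with $\|\mathcal Bx-J\mathcal Bx\|\le\varepsilon$ is $N_{\mathcal B(C)}(2\varepsilon)$.

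*Proof.* Expanding squares shows that (1.1) holds exactly when $lI+(1-l)A$ is nonexpansive. This substitution multiplies the residual by $1-l$, which gives (a).

For (b), the set $\mathcal B(C)$ is weakly compact and convex. By Minty's theorem, $2J-I$ ranges over all nonexpansive self-mappings of $H_2$. By Lemma 2.4(a), their restrictions are all the nonexpansive mappings from $\mathcal B(C)$ to $H_2$. ∎

For two or more mappings, the whole domain takes the place of its slices.

**Corollary 4.2.** Fix $q>0$, $l\in[0,1)$ and an integer $r\ge2$. For deterministic methods with evaluations in $C$, the following are equivalent.

(a) $h(C,\varepsilon)=\tilde O(\varepsilon^{-q})$.

(b) With $\tilde O(\varepsilon^{-q})$ evaluations one can find $x\in C$ with $\max_i\|x-A_ix\|\le\varepsilon$, for all $l$-strictly pseudocontractive $A_1,\dots,A_r:C\to H$ having a common fixed point.

(c) With $\tilde O(\varepsilon^{-q})$ evaluations of the value and of an arbitrary subgradient, one can find $x\in C$ with $\varphi(x)\le\min_C\varphi+\varepsilon$, for all convex $1$-Lipschitz $\varphi:H\to\mathbb R$.

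For $q\ge1$, the implication from (a) to (c) follows the approach of [3].

*Proof.* Assume (a), and use Lemma 3.4(b). In case (b), let $w_k$ be the direction of the largest residual $x_k-A_ix_k$. If that residual exceeds $\varepsilon$, then $\langle w_k,x_k-p\rangle\ge(1-l)\varepsilon/2$ for a common fixed point $p$. In case (c), use the direction of the subgradient. If $\varphi(x_k)>\min_C\varphi+\varepsilon$, then $\langle w_k,x_k-p\rangle\ge\varepsilon$ for a minimizer $p$. In both cases the best point evaluated succeeds.

For the converses, let $\alpha=20\varepsilon\le1$. It suffices to show that $m-1$ evaluations fail whenever $40m\log_2(2/\alpha)\le h(C,\alpha)$. Apply Lemma 3.2 to a tallest $\alpha$-tree in $C$, with any $f$.

For (b), let $Z=\{x:b\le\langle f,x\rangle\le b+\eta\}$ and answer with
$$A_1x_k=TP_Zx_k+2\varepsilon f,\qquad A_2=P_Z,\qquad A_i=I\quad(i>2).$$
Since $P_Zx_k\in x_k+\mathbb Rf$, these answers involve only $v_1,\dots,v_k$. Since $p\in Z$, (3.1) gives
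$$\|A_1x_k-p\|^2\le\|x_k-p\|^2-\alpha^2/20+4\varepsilon\eta+4\varepsilon^2\le\|x_k-p\|^2.$$
So $A_1$ extends to a nonexpansive mapping fixing $p$. As $\|A_1x_m-A_2x_m\|>2\varepsilon$, one of the residuals at $x_m$ exceeds $\varepsilon$.

For (c), take $\varphi(x)=\max_k\langle-v_k,x\rangle$, and return the subgradient with the least maximizing index. At $x_k$ this index is at most $k$. Finally, $\varphi(x_m)\ge0$ and $\varphi(p)\le-5\varepsilon$. ∎

## 5. Examples

We work in $H=\ell_2$, with coordinate vectors $e_j$. The following estimate covers all our examples. For $\ell_q$ balls, the sequential fat-shattering dimension was already characterized in [3].

**Lemma 5.1.** Let $k\ge1$ and $0<\alpha\le1$. Suppose that every point of some translate of a bounded set $K$ has the form $y+z$, where $y$ has at most $k$ nonzero coordinates, all in $[-1,1]$, and $\|z\|^2\le k\alpha^2$. Then $h(K,\alpha)\le ck\log(2k/\alpha)$.

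*Proof.* Fix an $\alpha$-tree of height $n\ge1$ in that translate, with a separating unit vector $w$ at each node. A point $y+z$ of the tree is determined if, at each node on its path, we can compute $\langle w,y+z\rangle$ with error less than $\alpha/2$. We describe a record that permits this.

Put $\theta=\alpha/(10k)$. For each nonzero coordinate $y_i$, record the first level at which $|w_i|\ge\theta$, if there is one. Record also its position among the at most $\theta^{-2}$ such coordinates, and its value within $\theta$. At every level this determines $\langle w,y\rangle$ within $k\theta=\alpha/10$.

For $z$, start with the estimate $\hat z=0$. At each node, while $|\langle w,z-\hat z\rangle|>\alpha/4$, add $\pm\alpha w/4$ to $\hat z$ with the appropriate sign. Each update lowers $\|z-\hat z\|^2$ by at least $\alpha^2/16$, so there are at most $16k$ updates. Record their levels and signs.

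The total error is less than $\alpha/2$. Counting records gives $2^n\le(2nk/\alpha)^{ck}$, which implies the claim. ∎

The cube $\{0,\varepsilon\}^n$ is an $\varepsilon$-tree of height $n$. It supplies the lower bounds below, and Theorem 3.1 turns the estimates for $D_C$ into estimates for $N_C$.

**Example 5.2.** Let $C=B_q=\{x:\sum|x_j|^q\le1\}$, where $1\le q<2$. Removing the $k$ largest coordinates leaves squared norm at most $k^{1-2/q}$. Lemma 5.1 with $k=\lceil\varepsilon^{-q}\rceil$ gives $D_C(\varepsilon)=\tilde O(\varepsilon^{-q})$.

For $u=M^{-1/2}(e_1+\dots+e_M)$ with $M$ large, $S(u,\varepsilon)=C$. This slice contains the cube with $n=\lfloor\varepsilon^{-q}\rfloor$.

**Example 5.3.** Let $C=B+B_q$, which has nonempty interior. Every slice satisfies
$$S(u,t)\subset u+\sqrt{2t}\,B+B_q.$$
For $t\ge\varepsilon$ and $\alpha=\sqrt{\varepsilon t}\le1$, Lemma 5.1 applies with $k=6\lceil\varepsilon^{-q}\rceil$. Trees with $\alpha>1$ have bounded height. Conversely, the vector $u$ of Example 5.2 satisfies $u+B_q\subset S(u,\varepsilon)$.

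**Example 5.4.** Let $C=\{x:\sum j^{2s}x_j^2\le1\}$, where $s>0$, and put $q=2/(2s+1)$. The coordinates beyond the first $k$ contribute squared norm at most $k^{-2s}$. So Lemma 5.1 applies with $k=\lceil\varepsilon^{-q}\rceil$. For large $j$, the slice $S(e_j,\varepsilon)=C$ contains the cube with $n=\lfloor\varepsilon^{-q}\rfloor$.

Finally, the flat face of a half-ball contains a cube with $n=\lfloor\varepsilon^{-2}\rfloor$. We obtain the following upper and lower bounds, up to logarithmic factors.

| Domain | Order of $N_C(\varepsilon)$ |
|---|---|
| $B_q$, $1\le q<2$ | $\varepsilon^{-q}$ |
| $B+B_q$, $1\le q<2$ | $\varepsilon^{-q}$ |
| Ellipsoid with semi-axes $j^{-s}$ | $\varepsilon^{-2/(2s+1)}$ |
| Half-ball | $\varepsilon^{-2}$ |

Both $B+B_1$ and the half-ball have slices of arbitrarily small depth and diameter at least $2$. Nevertheless their exponents are $1$ and $2$. Thus uniform convexity of the domain is not necessary for improving on the KM rate.

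## 6. Conclusion

For every bounded closed convex domain in a Hilbert space, separated trees in its slices determine the optimal exponent of deterministic methods for one nonexpansive or strictly pseudocontractive non-self mapping. For two or more mappings, trees in the whole domain determine it. The lower bounds apply to every such method, with or without inertia.

The two bounds in Theorem 3.1(i) agree up to logarithms and constant changes of $\varepsilon$ when $sD_C(s)$ is nonincreasing up to a constant factor. We have not proved such agreement at every accuracy for arbitrary $D_C$. We have also not treated randomized methods, and we make no claim that the methods constructed here can be implemented efficiently.
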